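# On the number of scalar problems needed to obtain a tight outer approximation of the efficient set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constraint-like method of Fernández and Tóth encloses the efficient set of a biobjective problem after finitely many single objective problems, with a tolerance $\delta$ in one objective and none in the other. We show that this degree of exactness cannot be raised by any method, deterministic or randomized, whose only information consists of optimal solutions of scalarized problems. With $p\ge2$ objectives, no such method always stops if it must be exact in two objectives, even when the two may vary from point to point. If a small tolerance $\mu>0$ is allowed in $k$ objectives, $2\le k\le\lceil p/2\rceil$, the worst-case number of scalar problems is of order $\delta^{-(p-1)}\log(\delta/\mu)$, for fixed $p$ and a fixed range of objective values. Ordinary constraint problems attain this order. For larger $k$ we find the order up to a logarithmic factor, and exactly when $p\ge6$ is even and $k=p/2+1$.

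**Keywords:** Multiobjective optimization, Efficient set, Outer approximation, Constraint method, Lower bounds, Condorcet cycle

## 1. Introduction

A multiobjective problem is usually solved through a sequence of single objective problems. Each of them may be a hard global optimization problem, so their number is a natural measure of effort. We consider

$$\min\ \{f_1(x),\dots,f_p(x)\}\quad\text{s.t. } x\in S, \tag{1}$$

where $p\ge2$, the set $S$ is nonempty and compact, and $f=(f_1,\dots,f_p)$ is continuous. Two tolerances $\delta>0$ and $0\le\mu\le\delta$ are given. All objective values lie in $[1,(1+\delta)^N]$ for an integer $N\ge2$.

*Definition 1.* A point $x\in S$ is *efficient*, and $f(x)$ is *nondominated*, if no $y\in S$ has $f(y)\le f(x)$ and $f(y)\ne f(x)$.

For $p=2$, Fernández and Tóth [7] cover the efficient set by finitely many regions of $\delta$-optimality, and they propose the case of more objectives for future research. Their cover uses the tolerance in one objective only. The next definitions measure this kind of quality.

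*Definition 2.* A point $x\in S$ is *$k$-tight* if there is a set $J$ of $k$ indices such that no $y\in S$ satisfies

$$(1+\mu)f_j(y)<f_j(x)\ \ (j\in J),\qquad (1+\delta)f_j(y)<f_j(x)\ \ (j\notin J).$$

*Definition 3.* A set $O$ of objective vectors is a *$k$-tight outer approximation* if $\{x\in S: f(x)\in O\}$ contains every efficient point and only $k$-tight points.

The set $J$ may depend on the point. For $\mu=0$, the cover of [7] is 1-tight, and a cover by regions of $\delta$-optimality of ordinary constraint problems is $(p-1)$-tight.

Several kinds of approximation have been studied. Approximation sets with a tolerance in every objective go back to [10], and enclosures by thin boxes are computed in [6]. For three objectives, a finite nondominated set can be listed with a number of subproblems linear in its size [5], but that size is not bounded in terms of $\delta$. Herzel et al. [9] introduced approximation sets that are exact in one objective.

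The closest work is by Bazgan et al. [3]. Using majority tournaments [1], they prove that $O(N^{p-1})$ feasible points can approximate all others exactly in $k$ varying objectives if $k\le\lceil p/2\rceil$, and that small sets need not exist for larger $k$. They also show that the approximate "gap" subproblem of [10] does not suffice to compute such sets. We know of no earlier result that determines, for $k\ge2$, how many *exactly solved* subproblems are needed.

Let $Q$ be the worst-case number of scalar problems needed for a $k$-tight outer approximation, when their optimal solutions are the only source of information. Put $\eta=\log(1+\mu)/\log(1+\delta)$. For a fixed range of values and $\delta\le1$, $N$ is of order $1/\delta$ and $\eta$ is of order $\mu/\delta$. We prove the following.

- For $\mu=0$ and $k=1$, $O(N^{p-1})$ problems suffice. For $\mu=0$ and $k\ge2$, no method always stops.
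- For small $\eta>0$ and $2\le k\le\lceil p/2\rceil$, $Q=\Theta(N^{p-1}\log(1/\eta))$.
- For small $\eta>0$ and $k>\lceil p/2\rceil$, $Q$ is of order $N^{p-1}\eta^{-(2k-p-1)}$ up to a factor $\log(1/\eta)$. That factor is necessary when $p\ge6$ is even and $k=p/2+1$.

Throughout, implied constants and the meaning of "small" depend only on $p$.

In the second case the difficulty lies in the search. For three objectives and a finite nondominated set, $O(N^2)$ regions of $\delta$-optimality always cover the efficient set, yet no function of $N$ bounds the number of scalar problems needed to find a cover. This resembles envy-free division of a cake into three intervals, where a solution exists, no finite protocol finds it [11], and approximation requires logarithmically many queries [4]. Those results suggested the question, but our proofs do not use them.

Section 2 recalls the method of [7] and fixes the model. Section 3 contains the lower bounds, and Section 4 gives a method that attains them in the cases stated. Section 5 treats the approximation sets of [3]. Conclusions and open questions come last.

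## 2. Preliminaries

### 2.1. THE CONSTRAINT-LIKE METHOD

A *constraint problem* has the form

$$\min\ f_i(x)\quad\text{s.t. } f_j(x)\le u_j\ (j\ne i),\quad x\in S. \tag{2}$$

If $v$ is its optimal value, its *region of $\delta$-optimality* consists of its feasible points with $f_i(x)\le(1+\delta)v$. These points are $(p-1)$-tight for $\mu=0$, with $J=\{j:j\ne i\}$.

The modified constraint-like method (MCLM) of [7], in the exact form of Remark 3 of that paper, treats $p=2$. Starting from $u_0=+\infty$ and $l_0=-\infty$, it computes

$$v_i=\min\{f_1(x):x\in S,\ f_2(x)\le u_i,\ f_1(x)\ge l_i\}.$$

With $R_i$ the region of $\delta$-optimality of this problem, it sets $u_{i+1}=\min_{R_i}f_2$ and $l_{i+1}=(1+\delta)v_i$. It stops at the first infeasible problem. The regions cover the efficient set [7, Theorem 5]. Since $v_i\ge(1+\delta)^i$, at most $2N+3$ minimizations are made.

*Lemma 1.* Every point of every $R_i$ is 1-tight for $\mu=0$.

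*Proof.* It suffices to show that $y\in S$ and $f_2(y)<u_i$ imply $f_1(y)\ge v_i$. This is clear for $i=0$. If $f_2(y)<u_{i+1}\le u_i$, then $f_1(y)\ge v_i$ by induction, while $y\notin R_i$. Hence $f_1(y)>l_{i+1}$, so $y$ is feasible for the next problem and $f_1(y)\ge v_{i+1}$. ∎

### 2.2. METHODS BASED ON SCALAR PROBLEMS

From now on we use the coordinates $z_j=\log f_j(x)/\log(1+\delta)$, and $Z\subseteq[0,N]^p$ denotes the image of $S$. A vector $z\in Z$ is $k$-tight if, for some $J$ with $|J|=k$, no $y\in Z$ satisfies

$$y_j<z_j-\eta\ \ (j\in J),\qquad y_j<z_j-1\ \ (j\notin J). \tag{3}$$

Every nonempty compact $Z\subseteq[0,N]^p$ occurs: take $S=Z$ and $f_j(x)=(1+\delta)^{x_j}$. We identify that problem with $Z$. We write $\mathbf 1=(1,\dots,1)$.

A *scalar problem* is $\min\{s(z):z\in Z\}$, where $s:[0,N]^p\to\mathbb R\cup\{+\infty\}$ is any lower semicontinuous function. This includes weighted sums, reference point problems, constraint problems with upper and lower bounds, and the optimization of an objective over a region already found.

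The *answer* is "infeasible" if $s=+\infty$ on $Z$. Otherwise it is an optimal solution with its objective vector, ties being broken by the lexicographically smallest vector. We shall use the following property:

(P) If $Z\subseteq U$ and the answer for $U$ is "infeasible" or lies in $Z$, then it is also the answer for $Z$.

A *method* knows $p,k,N,\eta$. It chooses each scalar problem, the moment to stop and its output as measurable functions of the previous answers and of random bits. Its computing time is unrestricted. It is *reliable* if, on every problem, it stops with probability one and is correct with probability at least $2/3$. Then $Q$ is the least $q$ such that some reliable method for $k$-tight outer approximation never solves more than $q$ scalar problems.

MCLM, as described above, is such a method. Procedures that use other information, such as formulas or inclusion functions for $f$, are outside the model.

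## 3. The lower bounds

The idea is to hide a point in a nested sequence of cubes. At each level we add feasible points that do not dominate it, but that compete with it in any scalar problem.

### 3.1. HIDING A PART OF THE FEASIBLE SET

A *scheme* is a finite family of rooted trees of the same depth $D\in\{1,2,\dots,\infty\}$, in which every inner node has $b$ children. Each non-root node $\sigma$ carries two compact sets $W(\sigma),K(\sigma)\subseteq[0,N]^p$, subject to two conditions.

(H1) If $\sigma'$ is a child of a non-root node $\sigma$, then $W(\sigma')\subseteq W(\sigma)$.

(H2) Over the children $\sigma'$ of any inner node, $\bigcup K(\sigma')=\bigcup W(\sigma')$.

In each tree we draw a path from the root, all steps being uniform and independent. Let $Z_0$ be the closure of the union of $\{N\mathbf 1\}$ and the sets $K(\sigma)$ on these paths.

We answer scalar problems while reading only initial parts of the paths. At the start only the roots have been read. A tree is *finished* when its whole path has been read. At any moment, define two compact sets:

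- $K^*$ is the union of $\{N\mathbf 1\}$ and the sets $K(\sigma)$ of the non-root nodes read.
- $U^*$ is the union of $K^*$ and the sets $W(\sigma')$, where $\sigma'$ ranges over the children of the last node read in each unfinished tree.

**Answering procedure**

1. Compute the answer $y$ of the given scalar problem for $U^*$.
2. If it is "infeasible" or $y\in K^*$, return it.
3. Otherwise, by (H2), $y\in K(\sigma')$ for a child $\sigma'$ of the last node read in some unfinished tree. Read one more step in the first such tree, and go to step 1.

*Lemma 2.* The procedure reads at most $b$ steps per scalar problem in expectation. At every moment $K^*\subseteq Z_0\subseteq U^*$, and $U^*$ contains $W(\sigma)$ for every unread node $\sigma$ on the paths. All answers given so far are correct for every compact $Z$ with $K^*\subseteq Z\subseteq U^*$.

*Proof.* By (H1) and (H2), reading a step can only enlarge $K^*$ and shrink $U^*$. The same conditions show that $U^*$ contains $K(\sigma)$ and $W(\sigma)$ for all unread nodes on the paths. Since $U^*$ is closed, the inclusions follow. The last statement follows from (P) and the monotonicity of $K^*$ and $U^*$.

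In step 3 the next node is uniform among $b$ children, independently of the past. With probability $1/b$ it is $\sigma'$. Then $y$ enters $K^*$, remains the answer for the new $U^*$ by (P), and is returned. So the expected number of steps is at most $b$. ∎

Now let $D$ be finite, and let $\lambda_\tau$ be the leaf reached in tree $\tau$. Given the paths, call a set $A$ of trees a *trap* if there are two problems $Z',Z''$ with

$$Z_0\subseteq Z',Z''\subseteq Z_0\cup\bigcup_{\tau\in A}W(\lambda_\tau)$$

such that no output is correct for both.

*Lemma 3.* Suppose that, with probability at least $5/6$, there are $M$ pairwise disjoint traps. Then a reliable method that never solves more than $q$ scalar problems has $q\ge MD/(6b)$.

*Proof.* For every choice of paths that admits $M$ disjoint traps, fix such traps and a pair $Z',Z''$ for each. Select one of them uniformly at random, independently of the random bits of the method.

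Run the method against the answering procedure. This is its run on $Z_0$, so the expected number of finished trees is at most $bq/D$. Each tree belongs to at most one of the $M$ traps. Hence, with probability at least $5/6-bq/(DM)$, a trap is selected and contains no finished tree.

In that event, Lemma 2 shows that the method receives the same answers on $Z'$ and on $Z''$, so it errs on at least one. For a reliable method this has probability at most $1/3+1/3$. Thus $bq/(DM)\ge1/6$. ∎

### 3.2. TWO EXACT OBJECTIVES

Among the vectors with odd integer coordinates in $[1,N-1]$, let $G$ be a largest set having the same coordinate sum. There are at most $p\lfloor N/2\rfloor$ possible sums, so

$$|G|\ge \lfloor N/2\rfloor^{p-1}/p .$$

For $g\in G$, $c\in g+[0,1)^p$ and $|J|=k$, define the box

$$B_g(c,J)=\{y\in[0,N]^p:\ y_j\ge c_j\ (j\in J),\ \ y_j\ge g_j-1\ (j\notin J)\}.$$

If $g,g'\in G$ are distinct, then $g'_j\ge g_j+2$ for some $j$. Therefore

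$$B_{g'}(c,J)\cap\big(g+[0,1)^p\big)=\emptyset. \tag{4}$$

In the rest of this section, all sets $W(\sigma)$ and $K(\sigma)$ are finite unions of such boxes.

*Lemma 4.* Let $D$ be finite, $g\in G$ and $z\in g+(0,1)^p$, with $z\notin Z_0$. Suppose that for every $J$ with $|J|=k$, the set $\bigcup_{\tau\in A}W(\lambda_\tau)$ contains a box $B_g(c,J)$ with $c_j<z_j-\eta$ for all $j\in J$. Then $A$ is a trap.

*Proof.* Take $Z'=Z_0\cup[z,N\mathbf 1]$ and $Z''=Z_0\cup\bigcup_{\tau\in A}W(\lambda_\tau)$. Each of the given boxes contains $[z,N\mathbf 1]$, so $z\in Z'\subseteq Z''$.

The set $Z_0$ is closed upwards in $[0,N]^p$ and misses $z$, so it contains no $y\le z$. Hence $z$ is nondominated in $Z'$, and a correct output for $Z'$ contains it.

In $Z''$, the lower corner of $B_g(c,J)$ satisfies (3), for each $J$. Hence $z$ is not $k$-tight, and a correct output for $Z''$ does not contain it. ∎

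*Theorem 1.* Let $2\le k\le p$, and let $D\ge1$ be an integer with $2\eta<p^{-D}$. Then

$$Q\ge\frac{D\,\lfloor N/2\rfloor^{p-1}}{6p^2}.$$

In particular, $Q=\Omega(N^{p-1}\log(1/\eta))$ for small $\eta>0$. The bound already holds for problems with finitely many nondominated vectors.

*Proof.* We use the cyclic rankings of Condorcet's paradox. For $i\in\mathbb Z_p$, let $a^{(i)}\in\{0,\dots,p-1\}^p$ have entries $a^{(i)}_j=(i+j)\bmod p$. Then

$$a^{(i+1)}_j=a^{(i)}_j+1\quad\text{for all indices } j \text{ but one.} \tag{5}$$

Take one tree of depth $D$ for each $g\in G$. Its nodes of depth $t$ are the words $\sigma=(i_1,\dots,i_t)$ over $\mathbb Z_p$, so $b=p$. Put

$$c(\sigma)=g+\sum_{l=1}^t p^{-l}a^{(i_l)},\qquad C(\sigma)=c(\sigma)+[0,p^{-t})^p.$$

The cubes $C(\sigma)$ are nested along every path. Let $\sigma^+$ be $\sigma$ with its last letter increased by one modulo $p$, and define

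$$W(\sigma)=\bigcup_{|J|=k}B_g(c(\sigma),J),\qquad K(\sigma)=W(\sigma^+).$$

Condition (H1) holds because $c(\sigma)$ is nondecreasing along a path. Condition (H2) holds because $\sigma\mapsto\sigma^+$ permutes the children of a node.

Since $k\ge2$, by (5) every $J$ contains an index $j$ with $c_j(\sigma^+)=c_j(\sigma)+p^{-t}$. Consequently $K(\sigma)\cap C(\sigma)=\emptyset$.

Let $\lambda$ be the leaf reached in the tree of $g$, and let $z$ be the centre of $C(\lambda)$. The point $z$ lies in $C(\sigma)$ for every $\sigma$ on that path, so it avoids the corresponding sets $K(\sigma)$. By (4) it avoids those of the other trees. Thus $z\notin Z_0$. Moreover, $c_j(\lambda)=z_j-p^{-D}/2<z_j-\eta$ for all $j$.

By Lemma 4 each single tree is a trap, and Lemma 3 applies with $M=|G|$. All the problems used are finite unions of boxes, so their nondominated sets are finite. ∎

For $\mu=0$, Theorem 1 excludes any uniform bound on the number of scalar problems. A number that depends on the problem is excluded as well.

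*Theorem 2.* If $\mu=0$ and $2\le k\le p$, no reliable method exists.

*Proof.* Suppose that one exists. Run it against the answering procedure for the preceding scheme with infinite depth. By Lemma 2, this is almost surely its run on the corresponding compact set $Z_0$. Hence it stops almost surely, after finitely many steps have been read. Choose a finite $D$ such that, with probability greater than $2/3$, fewer than $D$ steps are read in total.

Truncate the paths at depth $D$, fix $g\in G$, and form the pair $Z',Z''$ used for its tree in Theorem 1. Whenever fewer than $D$ steps are read, both problems lie between the final sets $K^*$ and $U^*$. The method then gives the same output on both. So its two error probabilities add up to more than $2/3$, a contradiction. ∎

### 3.3. MORE THAN HALF OF THE OBJECTIVES

Put $e=\max\{0,2k-p-1\}$, so that $e\ge1$ exactly when $k>\lceil p/2\rceil$. This is the threshold found for approximation sets in [3]. Beyond it, the dependence on $\eta$ becomes polynomial. In this subsection $\eta>0$ is small, and $L$ is the largest power of $p$ with $2\eta L<1$.

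*Theorem 3.* If $k>\lceil p/2\rceil$, then $Q=\Omega(N^{p-1}\eta^{-e})$.

*Proof.* Let $r=p-k$. For $v\in\{0,\dots,L-1\}^p$, the vector of sums $\sum_j j^{\,i}v_j$, $0\le i\le2r$, takes $O(L^{2r+1})$ values. Since $p-2r-1=e$, some value is shared by a set $V$ of $\Omega(L^e)$ vectors.

The difference $w$ of two distinct members of $V$ has more than $r$ positive entries. This is the classical argument for cyclic polytopes [8]. Otherwise $P(t)=\prod_{j:w_j>0}(t-j)^2$ has degree at most $2r$, so $\sum_jw_jP(j)=0$. This excludes negative entries, and then $\sum_jw_j=0$ gives $w=0$.

Call $(g,v)\in G\times V$ a site. With $c=g+v/L$, give it the cube $c+[0,1/L)^p$ and the set $W=\bigcup_{|J|=k}B_g(c,J)$. For distinct $v,v'\in V$, every $J$ contains an index with $v'_j\ge v_j+1$. Together with (4), this shows that the set $W$ of a site misses the cubes of all other sites.

Group the sites in pairs, discarding one if necessary. Each pair forms the leaves of a tree with $D=1$ and $b=2$, and the set $K$ of each leaf is the set $W$ of the other. Lemma 4, applied to the centre of the chosen leaf's cube, makes every tree a trap. Lemma 3 gives the result. ∎

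In the next case an additional logarithmic factor is unavoidable. Each hidden point is now shared by several trees.

*Theorem 4.* If $p\ge6$ is even and $k=p/2+1$, then $Q=\Omega(N^{p-1}\eta^{-1}\log(1/\eta))$.

*Proof.* Write $p=2n$. Let $\mathcal A$ be the set of permutations $a$ of $(0,\dots,p-1)$ with $a_i+a_{n+i}=p-1$ for all $i\le n$. For $i\le n$ and a digit $d\in\{0,\dots,p-1\}$, let $\mathcal A(i,d)$ consist of those with $a_i=d$. It has $b=2^{n-1}(n-1)!$ elements, and $|\mathcal A|=pb$.

Let $D$ be the largest integer with $\nu=L/(pb)^D\ge144n^2$. Then $D=\Theta(\log(1/\eta))$, and $p^D$ divides $L$.

*The scheme.* Take a tree $(g,i,\theta)$ for each $g\in G$, $i\le n$ and $\theta\in\{0,\dots,L-1\}$. Let $d_1,\dots,d_D$ be the leading base-$p$ digits of $\theta/L$. Those of $(L-1-\theta)/L$ are then $p-1-d_1,\dots,p-1-d_D$.

The nodes of depth $t$ are the words $\sigma=(a^1,\dots,a^t)$ with $a^l\in\mathcal A(i,d_l)$. Let $C(\sigma)$ consist of the points $z\in g+\sum_{l\le t}p^{-l}a^l+[0,p^{-t})^p$ with

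$$\lfloor L(z_i-g_i)\rfloor=\theta,\qquad\lfloor L(z_{n+i}-g_{n+i})\rfloor=L-1-\theta.$$

These are nonempty half-open boxes, nested along every path. Let $c(\sigma)$ be the lower corner of $C(\sigma)$.

In this tree we use only sets $J$ of size $k$ that contain $\{i,n+i\}$. Let $W(\sigma)$ be the union of the boxes $B_g(c(\sigma),J)$. Let $K(\sigma)$ be the union of those boxes $B_g(c(\sigma'),J)$ that miss $C(\sigma)$, where $\sigma'$ has the same parent as $\sigma$.

Condition (H1) and one inclusion in (H2) are clear. For the other inclusion, take $J$ and a node $\sigma'$ of depth $t$ with last letter $a'$. The set $J$ has $n-1\ge2$ indices outside $\{i,n+i\}$. Choose two of them, $j$ and $j'$, with $a'_{j'}<a'_j$. Some $a\in\mathcal A(i,d_t)$ has $a_j=a'_{j'}$. For the sibling $\sigma$ ending in $a$, coordinate $j$ shows that $B_g(c(\sigma'),J)$ misses $C(\sigma)$. This proves (H2).

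*The traps.* Suppose that the paths of the trees $(g,1,\theta_1),\dots,(g,n,\theta_n)$ spell the same word. Define $z$ by

$$z_i=g_i+\frac{\theta_i+1/2}{L},\qquad z_{n+i}=g_{n+i}+\frac{L-\theta_i-1/2}{L}\qquad(i\le n).$$

The half-open cube of side $1/L$ centred at $z$ lies in $C(\lambda_\tau)$ for each of these $n$ trees. Hence $z$ avoids the sets $K(\sigma)$ on their paths, and $c_j(\lambda_\tau)\le z_j-1/(2L)<z_j-\eta$ for all $j$.

A box of a tree $(g,i,\theta)$ can contain $z$ only if $\theta\le\theta_i$, by coordinate $i$, and $\theta\ge\theta_i$, by coordinate $n+i$. With (4), this gives $z\notin Z_0$. Finally, every set of $k=n+1$ indices contains some pair $\{i,n+i\}$. By Lemma 4 the $n$ trees form a trap.

*Their number.* For $g\in G$, $\omega\in\mathcal A^D$ and $i\le n$, let $X_{g,\omega,i}$ count the trees $(g,i,\theta)$ whose path spells $\omega$. It is binomial with parameters $Lp^{-D}$ and $b^{-D}$, so its mean is $\nu$ and its variance is at most $\nu$. Therefore

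$$\mathbb E\,\big(\nu-\min_iX_{g,\omega,i}\big)^+\le n\sqrt\nu\le\nu/12 .$$

There are $\sum_{g,\omega}\min_iX_{g,\omega,i}$ disjoint traps, and $\sum_{g,\omega}\nu=|G|L$. By Markov's inequality, at least $|G|L/2$ disjoint traps exist with probability at least $5/6$. Lemma 3 gives $Q\ge|G|LD/(12b)$. ∎

## 4. Attaining the bounds: a median method

### 4.1. THE METHOD

The method splits the criterion space into cells, and chooses each constraint problem so that either outcome settles many cells. The choice rests on a repeated halving argument, as in the same-type lemma of [2]. We write $a_J\le c_J$ when $a_j\le c_j$ for all $j\in J$.

*Lemma 5.* Let $X\subset\mathbb Z^p$ be a finite nonempty set whose members agree in their first $e$ coordinates. There are $J$ with $|J|=k$ and $c\in\mathbb Z^p$ such that each of the conditions $a_J\le c_J$ and $a_J\ge c_J$ holds for at least $2^{-p}|X|$ members $a$ of $X$.

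*Proof.* For $j\le e$, let $c_j$ be the common coordinate. Start with $X'=X''=X$, and treat $j=e+1,\dots,p$ in turn. Let $c_j$ be an integer median of coordinate $j$ on $X'$.

If at least half of $X''$ has $a_j\ge c_j$, keep that part of $X''$ and the part of $X'$ with $a_j\le c_j$. Otherwise keep the parts given by the reverse inequalities. Each set retains at least half of its members.

One of the two cases occurs at least $\lceil(p-e)/2\rceil\ge k-e$ times. Let $J$ consist of $k-e$ such indices and the first $e$ indices. ∎

Call $u\in\mathbb R^p$ *attainable* if some $y\in Z$ has $y\le u$. One constraint problem decides this: minimize $z_1$ subject to $z_j\le u_j$ for $j\ge2$.

For $\ell\in\{-1,\dots,N-1\}^p$, the *block* $\ell+(0,1]^p$ is *active* if $\ell+\mathbf 1$ is attainable and $\ell$ is not. Let $\eta>0$ and $m=\lceil1/\eta\rceil$. The *cell* $a\in\{1,\dots,m\}^p$ of a block is $\ell+(a-\mathbf 1)/m+(0,1/m]^p$.

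**Median constraint method (MCM)**

1. Minimize $z_1$ subject to $z_j\le u_j$ $(j\ge2)$, for every $(u_2,\dots,u_p)\in\{0,\dots,N\}^{p-1}$. Determine the active blocks and set $O\leftarrow\emptyset$.
2. For each active block $\ell+(0,1]^p$ and each choice of the first $e$ cell coordinates, let $X$ be the set of cells with those coordinates. While $X\neq\emptyset$:
   - a) Obtain $J$ and $c$ from Lemma 5.
   - b) Set $u_j=\ell_j+(c_j-1)/m$ for $j\in J$, and $u_j=\ell_j$ otherwise.
   - c) If $u$ is attainable, delete from $X$ the cells with $a_J\ge c_J$.
   - d) Otherwise, move the cells with $a_J\le c_J$ from $X$ to $O$.
3. Return $O$.

*Theorem 5.* For $\eta>0$ and $1\le k\le p$, MCM returns a $k$-tight outer approximation after at most

$$(N+1)^{p-1}\big[1+p\,m^e(1+2^pp\ln m)\big]$$

constraint problems.

*Proof.* A block that is not active either misses $Z$ or consists of dominated vectors. Every vector of a cell deleted in step c) exceeds $u$ in all coordinates, so it is dominated too. Hence $O$ contains all nondominated vectors.

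Let $z\in Z$ lie in a cell accepted in step d), and suppose that $y\in Z$ satisfies (3). For $j\in J$ we get $y_j<\ell_j+c_j/m-\eta\le u_j$. For $j\notin J$ we get $y_j<\ell_j=u_j$. This is impossible, because $u$ is not attainable. So $z$ is $k$-tight.

If the block of $\ell$ is active, then $\ell+t\mathbf 1$ is attainable for all $t\ge1$. As in [10], each diagonal of blocks thus contains at most one active block, and there are at most $p(N+1)^{p-1}$ diagonals.

Each pass of the loop multiplies $|X|$ by at most $1-2^{-p}$. Since $|X|\le m^p$ initially, the loop ends after at most $1+2^pp\ln m$ passes. It is run $m^e$ times per active block. ∎

Theorems 1, 4 and 5 together give the following.

*Corollary 1.* For small $\eta>0$,

$$Q=\begin{cases}\Theta\big(N^{p-1}\log(1/\eta)\big)&\text{if } 2\le k\le\lceil p/2\rceil,\\[2pt] \Theta\big(N^{p-1}\eta^{-1}\log(1/\eta)\big)&\text{if } p\ge6\text{ is even and }k=p/2+1.\end{cases}$$

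In these cases, neither randomization nor any other scalarization improves on the worst case of MCM by more than a constant factor.

### 4.2. ADDITIONAL REMARKS

*Remark 1.* For $k=1$, step 1 alone suffices, even when $\mu=0$. This is the outer analogue of the one-exact sets of [9]. For $(u_2,\dots,u_p)\in\{-1,\dots,N-1\}^{p-1}$, let $v(u)$ be the optimal value of the problem in step 1, or $+\infty$ if it is infeasible. Among the vectors with $u_j<z_j\le u_j+1$ for $j\ge2$, accept those with $z_1<v(u)$. The others are dominated, and the accepted feasible vectors are 1-tight with $J=\{1\}$.

*Remark 2.* For $k\le\lceil p/2\rceil$ and a finite nondominated set, short outputs exist even when $\mu=0$, by the argument of [3]. The theorem of [1] concerns $2k-1$ linear orders on a finite set. It provides $O(k\log k)$ elements such that every other element is below one of them in at least $k$ of the orders.

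Apply it to the nondominated vectors of each active block, ordered by each of the first $2k-1$ coordinates, with ties broken arbitrarily. For each selected vector $a$ and each $J$, take the vectors $z$ of the block with $z_J\le a_J$. These $O(N^{p-1})$ boxes cover the nondominated set. Their feasible vectors are $k$-tight, because a solution of (3) would dominate $a$.

For $p=3$ and $k=2$, the feasible part of each box lies in the region of $\delta$-optimality of the constraint problem with bounds $a_J$, for which $a$ is optimal. Thus $O(N^2)$ regions suffice, while Theorem 1 shows that the cost of finding any cover by such regions is not bounded in terms of $N$.

## 5. Approximation sets

The same tools apply when the output is a finite set of feasible points. Call such a set $P\subseteq Z$ *quasi-$k$-exact with tolerance $\eta$* if, for every $z\in Z$, some $y\in P$ satisfies $y\le z+\mathbf 1$ and $y_j\le z_j+\eta$ for at least $k$ indices. For $\eta=0$ this is the notion of [3].

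*Theorem 6.* Let $2\le k\le\lceil p/2\rceil$. For small $\eta>0$, the worst-case number of scalar problems that a reliable method needs to obtain such a set is $\Theta(N^{p-1}\log(1/\eta))$. For $\eta=0$, no reliable method exists.

*Proof.* For the lower bound, use the trees of Theorem 1 with $W(\sigma)=[c(\sigma),N\mathbf 1]$ and $K(\sigma)=W(\sigma^+)$. Let $\lambda$ be the leaf reached in the tree of $g$, and put $z=c(\lambda)$, $Z'=Z_0$ and $Z''=Z_0\cup W(\lambda)$.

A vector $y\in Z_0$ from another tree has $y_j\ge g_j+2>z_j+1$ for some $j$. A vector from the same tree has $y_j\ge z_j+p^{-D}>z_j+\eta$ for all indices but one, by (5). So no subset of $Z'$ is a correct output for $Z''$, and each tree is a trap. Lemma 3 gives the lower bound. The proof of Theorem 2, with this pair, gives the last statement.

For the upper bound, run MCM with $u_j=\ell_j+c_j/m$ for $j\in J$ and $u_j=\ell_j+1$ otherwise. If $u$ is attainable, store the solution $y\le u$ found and delete the cells with $a_J\ge c_J$, all of whose vectors $y$ approximates as required. If not, delete the cells with $a_J\le c_J$, which miss $Z$.

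Every nondominated vector is then approximated. By compactness, every vector of $Z$ lies above a nondominated one, so it is approximated as well. The count is that of Theorem 5. ∎

## 6. Conclusions and future research

The constraint-like method is exact in one objective. This property extends to any number of objectives, and no finite method steered by optimal solutions of scalar problems can be exact in a second one. A small tolerance $\mu$ in $k$ objectives, $2\le k\le\lceil p/2\rceil$, costs a factor of order $\log(\delta/\mu)$ in the worst case, and ordinary constraint problems achieve this.

For $k>\lceil p/2\rceil$, outside the case of Theorem 4, our bounds differ by a logarithmic factor. The case $p=4$, $k=3$ is of particular interest, since it corresponds to regions of $\delta$-optimality for four objectives. It would also be useful to know how the bounds change for methods that can evaluate inclusion functions.
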